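# A Dini Criterion for Forward-Backward Splitting without Inverse Strong Monotonicity in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fixed-step forward-backward iteration is studied for Lipschitz monotone mappings that need not be inverse strongly monotone. After normalization, the numerical ranges of their derivatives are assumed to lie in a region $\{a+ib: a\ge0,\ b^2\le a\eta(a)\}$, where $\eta\le 1$ is nondecreasing. If $\int_0^1\eta(t)\,dt/t<\infty$, the step is small and a solution exists, then the iterates converge weakly. With an anchor whose weights tend to zero and are not summable, they converge strongly to the nearest solution. If the integral diverges and $\eta$ is mildly regular, one mapping on $L^2$ makes both iterations unbounded for every step, with suitable backward operators and weights. This includes $\eta\equiv1$, for which every linear mapping gives convergence at small steps.

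## 1. Introduction and Preliminaries

In what follows, $H$ is a real Hilbert space. A mapping $B$ is *$\beta$-inverse strongly monotone* if
$$\langle Bx-By,x-y\rangle\ge\beta\|Bx-By\|^2 .$$
A mapping $S$, with fixed point set $F(S)$, is a *$\kappa$-strict pseudocontraction*, $0\le\kappa<1$, if
$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(x-Sx)-(y-Sy)\|^2 .$$
The resolvent of a maximal monotone operator $M$ is $J_r=J_r^M=(I+rM)^{-1}$.

We use the following standard facts [2]. The mapping $I-rB$ is nonexpansive for $0<r\le2\beta$. Every monotone operator has a maximal monotone extension. If $E:H\to H$ is monotone and Lipschitz, then $E+M$ is maximal monotone. Hence its zero set is closed and convex, and its graph is sequentially closed in the weak $\times$ strong topology.

Iiduka and Takahashi [12] and Y. Yao and J.-C. Yao [15] combined Halpern's anchor [10] with projection methods. Their results were extended in [1] as follows.

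**Theorem S** ([1, Theorem 2.1]). *Let $C\subset H$ be closed and convex, and let $M,W$ be maximal monotone with domains in $C$. Let $A,B:C\to H$ be $\alpha$- and $\beta$-inverse strongly monotone, and let $S:C\to C$ be a $\kappa$-strict pseudocontraction. Suppose that $\mathcal F=F(S)\cap(A+M)^{-1}(0)\cap(B+W)^{-1}(0)\ne\emptyset$. For $u,x_1\in C$, put*
$$y_n=J^W_{s_n}(x_n-s_nBx_n),\qquad z_n=J^M_{r_n}(y_n-r_nAy_n),$$
*and form the convex combination*
$$x_{n+1}=\alpha_nu+\beta_nx_n+\gamma_n(\delta_nz_n+(1-\delta_n)Sz_n).$$
*Suppose that $r_n,s_n,\delta_n$ have increments tending to zero and stay in compact subsets of $(0,2\alpha)$, $(0,2\beta)$, $[\kappa,1)$. Suppose also that all limit points of $\{\beta_n\}$ lie in $(0,1)$, and that*
$$\alpha_n\in[0,1],\qquad \alpha_n\to0,\qquad \sum_n\alpha_n=\infty. \tag{1.1}$$
*Then $x_n\to P_{\mathcal F}u$.*

The proof starts from the nonexpansiveness of the forward steps, which is equivalent to inverse strong monotonicity. For a general Lipschitz monotone mapping, one can assume strong monotonicity of the problem [6], modify the forward step [13, 14], or let the step tend to zero [5, 7]. A recent result of the last kind is due to Cai and Zheng.

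**Theorem CZ** ([5]). *Let $A:\mathbb R^d\to\mathbb R^d$ be monotone and $L$-Lipschitz, and let $M$ be maximal monotone with $(A+M)^{-1}(0)\neq\emptyset$. Put $r_n=1/(L\sqrt{n+2})$, $\alpha_n=2/(n+2)$ and*
$$x_{n+1}=J_{r_n}(\alpha_nx_0+(1-\alpha_n)x_n-r_nAx_n).$$
*Then $\operatorname{dist}(0,(A+M)x_n)=O(n^{-1/2})$.*

We ask how far inverse strong monotonicity can be weakened in Hilbert space if the step is fixed and the weights satisfy only (1.1). Thus we study
$$x_{n+1}=J_r\big(\alpha_nu+(1-\alpha_n)x_n-rEx_n\big),\qquad n\ge0. \tag{1.2}$$
The choice $\alpha_n\equiv0$ gives the plain forward-backward iteration.

Let $A:H\to H$ be Lipschitz. For $x,e_1,e_2\in H$, we call
$$v(\xi)=\big(\langle A(x+\xi_1e_1+\xi_2e_2),e_j\rangle\big)_{j=1,2},\qquad \xi\in\mathbb R^2,$$
a *section* of $A$. By Rademacher's theorem, $\operatorname{div}v$ and $\operatorname{curl}v=\partial_1v_2-\partial_2v_1$ exist almost everywhere.

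For a nondecreasing $\eta:[0,\infty)\to[0,1]$, let $\mathcal A(\eta)$ be the class of monotone nonexpansive mappings $A:H\to H$ whose sections satisfy
$$(\operatorname{curl}v)^2\le(\operatorname{div}v)\,\eta(\operatorname{div}v)\quad\text{a.e., whenever }\|e_1\|^2+\|e_2\|^2=1. \tag{1.3}$$
If $A$ is $C^1$, this says that the numerical range of every complexified derivative $A'(x)$ lies in $\{a+ib:a\ge0,\ b^2\le a\eta(a)\}$. Put
$$\mathcal I(\eta)=\int_0^1\eta(t)\frac{dt}t,\qquad \mathcal I_n(\eta)=\int_{1/n}^1\eta(t)\frac{dt}t .$$
We call $\eta$ a *gauge* if, in addition, $\eta(1)=1$ and $t^{-1/4}\eta(t)$ is nonincreasing. One example is $\eta\equiv1$. Another is $\eta(t)=(1+\frac1{4q}\log_+\frac1t)^{-q}$ with $q>0$, for which $\mathcal I(\eta)<\infty$ exactly when $q>1$.

For linear mappings, the parabola $\eta\equiv1$ suffices for convergence at small steps (Remark 2.2). We show that the nonlinear threshold is different. For a gauge $\eta$ and a separable infinite-dimensional $H$, some fixed step works for all of $\mathcal A(\eta)$ and all solvable inclusions **if and only if $\mathcal I(\eta)<\infty$** (Corollary 2.4). Within the parabola, orbits can grow like a power of $n$, but only after a time exponentially long in $1/r$ (Corollary 2.5).

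The criterion concerns classes of mappings, not individual mappings. Its necessity uses general maximal monotone operators in infinite dimensions, and is not claimed for normal cones or in a fixed finite dimension. Unlike Theorem S, our results use a constant step, forward mappings defined on all of $H$, and an anchor inside the resolvent.

Several ideas are borrowed. Lemma 1.1 starts from the transportation formula for enlargements of monotone operators [4]. The operator $m$ in Lemma 1.2 is a symmetric multiplier of Zames–Falb type [16], and estimating a flux scale by scale is familiar from fluid mechanics [8]. Prescribing an orbit that keeps entering new directions goes back to [9, 11].

We write $\lesssim$ for an inequality up to an absolute constant. Put $\theta(\delta)=\eta(\delta)+\sqrt\delta$. For $0<\delta\le1$, every section of $A\in\mathcal A(\eta)$ satisfies
$$|\operatorname{curl}v|\le\delta(\|e_1\|^2+\|e_2\|^2)+\frac{\theta(\delta)}\delta\operatorname{div}v\quad\text{a.e.} \tag{1.4}$$
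Indeed, by scaling we may assume $\|e_1\|^2+\|e_2\|^2=1$. Then $\sqrt{a\eta(a)}$ is at most $\delta+a\eta(\delta)/\delta$ for $a\le\delta$, and at most $a/\sqrt\delta$ for $a>\delta$. The next three lemmas and Theorem 2.1 use (1.3) only through (1.4).

**Lemma 1.1.** *Let $A\in\mathcal A(\eta)$. On a countable probability space, let $X$ be a bounded $H$-valued random variable, and let $f_1,f_2$ be real random variables with mean zero and $|f_j|\le1$. Put*
$$Y=AX,\quad X_j=\mathbb E[f_jX],\quad Y_j=\mathbb E[f_jY],\quad V=\mathbb E\langle Y-\mathbb EY,X-\mathbb EX\rangle .$$
*Then $V\ge0$ and, for $0<\delta\le1$,*
$$|\langle Y_1,X_2\rangle-\langle Y_2,X_1\rangle|\lesssim\delta(\|X_1\|^2+\|X_2\|^2)+\frac{\theta(\delta)}\delta V .$$

*Proof.* Let primes denote an independent copy, and put $q=\frac12\langle Y-Y',X-X'\rangle\ge0$. Then $V=\mathbb Eq$.

For $|\xi|\le\frac12$, the weight $w=1+\xi_1f_1+\xi_2f_2$ has mean one and values in $[0,2]$. Put $x(\xi)=\mathbb E[wX]$ and $y(\xi)=\mathbb E[wY]$. For every $z\in H$,
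$$0\le\mathbb E[w\langle Az-Y,z-X\rangle]=\langle Az-y(\xi),z-x(\xi)\rangle+\mathbb E[ww'q], \tag{1.5}$$
and the last term is at most $4V$.

The field $v(\xi)=(\langle Ax(\xi),X_j\rangle)_j$ is a section of $A$ with $e_j=X_j$. The field $\ell(\xi)=(\langle y(\xi),X_j\rangle)_j$ is affine, and $\operatorname{curl}\ell$ is the quantity to be estimated. Let $\Lambda$ be the linear part of $\ell$. For a unit vector $\omega\in\mathbb R^2$ and $f=\omega_1f_1+\omega_2f_2$, we have $\langle\Lambda\omega,\omega\rangle=-\mathbb E[ff'q]$. Hence
$$|\langle\Lambda\omega,\omega\rangle|\le2V,\qquad |\operatorname{div}\ell|\le4V .$$

For $|\zeta|\le\frac14$, take $z=x(\zeta)$ and $\xi=\zeta+\omega/4$ in (1.5). This gives
$$\langle v(\zeta)-\ell(\zeta),\omega\rangle\le16V+\tfrac14\langle\Lambda\omega,\omega\rangle\le17V .$$
So $|v-\ell|\le17V$ on the disc $|\zeta|\le\frac14$. By Green's formula, the means of $\operatorname{curl}v$ and $\operatorname{div}v$ over this disc differ from $\operatorname{curl}\ell$ and $\operatorname{div}\ell$ by at most $136V$. Now average (1.4) over the disc and use $\theta(\delta)/\delta\ge1$. ∎

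On $\ell^2(\mathbb Z;H)$, define
$$(Uy)_k=y_{k+1},\qquad D=U-I,\qquad \Delta=D^*D,\qquad Z=\tfrac12(U-U^{-1}).$$
Then $Z$ is skew and $U=I-\frac12\Delta+Z$. A *multiplier of mass $\varepsilon$* is an operator
$$(my)_k=y_k+\sum_j\mu_j(y_k-y_{k+j}),\qquad \mu_j=\mu_{-j}\ge0,\qquad \sum_j\mu_j\le\varepsilon .$$
It is self-adjoint, commutes with $U$, and satisfies
$$\langle z,my\rangle=\langle z,y\rangle+\frac12\sum_{j,k}\mu_j\langle z_k-z_{k+j},y_k-y_{k+j}\rangle . \tag{1.6}$$
In particular, $m\ge I$. The next lemma replaces inverse strong monotonicity.

**Lemma 1.2.** *There is an absolute constant $C_0\ge1$ with the following property. If $\mathcal I(\eta)<\infty$ and $0<\varepsilon\le1$, then some multiplier $m$ of mass $\varepsilon$ satisfies*
$$\langle a,Umy\rangle\ge\langle a,y\rangle-\frac{C_0(1+\mathcal I(\eta))}\varepsilon\|Dy\|^2 \tag{1.7}$$
*for all $A\in\mathcal A(\eta)$, $p\in H$ and finitely supported $y$, where $a_k=A(p+y_k)-Ap$.*

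*Proof.* For $t>0$, the operator $R_t=(I+t\Delta)^{-1}$ is convolution with the probability kernel
$$\frac{1-\zeta}{1+\zeta}\,\zeta^{|j|},\qquad\text{where } 0<\zeta<1,\quad \zeta+\zeta^{-1}=2+t^{-1}.$$
Put $F_t=t\Delta R_t^2=R_t-R_t^2$ and $G_t=\sqrt t\,ZF_t$. Their kernels have sum zero.

The identity $4R_{4t}=R_t+3R_tR_{4t}$ gives the pointwise kernel bounds $R_t\le4R_{4t}$ and $R_t^2\le\frac{16}3R_{4t}$. For $t\ge1$, the explicit kernel gives
$$|ZR_t|\le\tfrac12(\zeta^{-1}-\zeta)R_t\le2t^{-1/2}R_t .$$
Thus the kernels satisfy $|F_t|,|G_t|\le20R_{4t}$ for $t\ge1$.

Fix $T\ge1$ and let $t\ge T$. For each $k$, apply Lemma 1.1 to $X(j)=p+y_{k-j}$, with the kernel of $R_{4t}$ as probability measure. Take $\delta=\sqrt{T/t}$, and let $f_1,f_2$ be the kernel quotients $F_t/(20R_{4t})$ and $G_t/(20R_{4t})$. The covariances sum over $k$ to
$$V(t):=\langle a,(I-R_{4t}^2)y\rangle\ge0 .$$
Since $\langle F_ta,G_ty\rangle-\langle G_ta,F_ty\rangle=2\sqrt t\,\langle a,ZF_t^2y\rangle$, summation yields
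$$|\langle a,ZF_t^2y\rangle|\lesssim\frac{\sqrt T}t\big(\|F_ty\|^2+\|G_ty\|^2\big)+\frac{\theta(\sqrt{T/t})}{\sqrt T}V(t). \tag{1.8}$$

Let $s\in[0,4]$ be the Fourier symbol of $\Delta$. The symbol of $F_t$ is $ts/(1+ts)^2$, and that of $Z$ has modulus at most $\sqrt s$. For $s>0$,
$$\int_0^\infty\frac{ts^2}{(1+ts)^3}\frac{dt}t=\frac s2,\qquad \int_0^T\frac{(ts)^2}{(1+ts)^4}\frac{dt}t\le\min\{1,Ts\}\le\sqrt{Ts}.$$
By Parseval's identity and the first formula, the integral of the first term of (1.8) against $dt/t$ is at most $\sqrt T\|Dy\|^2$. The second formula gives
$$\int_0^T|\langle a,ZF_t^2y\rangle|\frac{dt}t\le\sqrt T\,\|Da\|\|Dy\|\le\sqrt T\,\|Dy\|^2 .$$
Hence there is an absolute $C_1\ge1$ such that, with $\lambda(t)=C_1T^{-1/2}\theta(\sqrt{T/t})$,
$$12\int_0^\infty|\langle a,ZF_t^2y\rangle|\frac{dt}t\le C_1\sqrt T\,\|Dy\|^2+\int_T^\infty\lambda(t)V(t)\frac{dt}t . \tag{1.9}$$

Choose $\sqrt T=2C_1(\mathcal I(\eta)+2)/\varepsilon$, so that $\int_T^\infty\lambda(t)\,dt/t=\varepsilon$. Then
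$$m=I+\int_T^\infty\lambda(t)(I-R_{4t}^2)\frac{dt}t$$
is a multiplier of mass $\varepsilon$, and $m\le2I$. Integration by parts gives
$$6\int_0^\infty\min\{1,\tau/t\}\frac{(ts)^2}{(1+ts)^4}\frac{dt}t=1-\frac1{(1+\tau s)^2},\qquad s>0,\quad 0<\tau\le\infty .$$
Therefore, at the level of symbols, $m=6\int_0^\infty w(t)F_t^2\,dt/t$ with $1\le w\le2$. So $|\langle a,Zmy\rangle|$ is at most the left side of (1.9). Finally,
$$\langle a,Umy\rangle=\langle a,y\rangle+\int_T^\infty\lambda(t)V(t)\frac{dt}t-\frac12\langle Da,mDy\rangle+\langle a,Zmy\rangle ,$$
which is at least $\langle a,y\rangle-(1+C_1\sqrt T)\|Dy\|^2$. ∎

**Lemma 1.3.** *Let $E=A+B$, where $L^{-1}A\in\mathcal A(\eta)$ for some $L>0$ and $B:H\to H$ is $\beta$-inverse strongly monotone. Let $0<r<2\beta$ and $\sigma=1-r/(2\beta)$; if $B=0$, we allow $\beta=\infty$. Suppose that $0<\varepsilon\le1$ and*
$$C_0rL(1+\mathcal I(\eta))\le\sigma\varepsilon/8,$$
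*and take $m$ from Lemma 1.2. Let $M$ be maximal monotone, $p\in(E+M)^{-1}(0)$, and*
$$x_{k+1}=J_r(x_k-rEx_k+g_k),\qquad k\ge0,$$
*with arbitrary $g_k\in H$. Put $y_k=x_k-p$, $d_k=x_{k+1}-x_k$ and*
$$w_{k+1}=r^{-1}(g_k-d_k)+Ex_{k+1}-Ex_k\in(E+M)x_{k+1}. \tag{1.10}$$
*For $0\le l<n$, let $\tilde y_k=y_k$ if $l<k\le n$, let $\tilde y_k=0$ otherwise, and put $Y=\max_{l\le k\le n}\|y_k\|$. Then*
$$\frac\sigma8\Big(\|y_n\|^2+\sum_{l<k<n}\|d_k\|^2\Big)+\frac{r\sigma}2\sum_{l<k\le n}\langle w_k,y_k\rangle\le6\|y_l\|Y+2\varepsilon Y^2+\sum_{l\le k<n}\langle g_k,(m\tilde y)_{k+1}\rangle . \tag{1.11}$$

*Proof.* For $l<k\le n$, put $a_k=Ax_k-Ap$, $b_k=Bx_k-Bp$ and $z_k=w_k-a_k-b_k$. Extend these sequences by zero. Then $z_k-Ep\in M(p+\tilde y_k)$ for all $k\in\mathbb Z$. We pair
$$f=D\tilde y+ra+rb+rUz$$
with $Um\tilde y$.

First, $\langle D\tilde y,Um\tilde y\rangle=\frac12\langle D\tilde y,mD\tilde y\rangle$. Next, (1.6) gives
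$$\langle z,m\tilde y\rangle\ge\langle z,\tilde y\rangle\ge0,\qquad \langle b,m\tilde y\rangle\ge\max\{\langle b,\tilde y\rangle,\ \beta\langle b,mb\rangle\}.$$
Young's inequality for the form $\langle\cdot,m\,\cdot\rangle$ then yields
$$r\langle b,Um\tilde y\rangle\ge\frac{r\sigma}2\langle b,\tilde y\rangle-\frac{1-\sigma}{2-\sigma}\langle D\tilde y,mD\tilde y\rangle ,$$
which is trivial if $B=0$. Since $\frac{1-\sigma}{2-\sigma}\le\frac12-\frac\sigma4$, Lemma 1.2 shows that
$$\langle f,Um\tilde y\rangle\ge\frac\sigma8\|D\tilde y\|^2+\frac{r\sigma}2\langle a+b+z,\tilde y\rangle .$$
This is at least the left side of (1.11).

On the other hand, $f$ vanishes outside $[l,n]$, and
$$f_l=y_l-r(Ex_l-Ep)+g_l,\qquad f_k=g_k\ \ (l<k<n),\qquad f_n=-y_n+r(Ex_n-Ep).$$
The mapping $I-rE$ is $2$-Lipschitz. Also $\|(m\tilde y)_{l+1}\|\le3Y$ and $\|(m\tilde y)_{n+1}\|\le\varepsilon Y$. Hence $\langle f,Um\tilde y\rangle$ is at most the right side of (1.11). ∎

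## 2. Main Results

**Theorem 2.1.** *There is an absolute constant $c>0$ for which the following holds. Let $\eta:[0,\infty)\to[0,1]$ be nondecreasing with $\mathcal I(\eta)<\infty$. Let $E=A+B$, where $L^{-1}A\in\mathcal A(\eta)$ for some $L>0$ and $B:H\to H$ is $\beta$-inverse strongly monotone. Let $M$ be maximal monotone with $\mathcal F=(E+M)^{-1}(0)\ne\emptyset$. Suppose that*
$$0<r<2\beta,\qquad rL(1+\mathcal I(\eta))\le c\Big(1-\frac r{2\beta}\Big)^3. \tag{2.1}$$
*Then, for all $u,x_0\in H$, the sequence (1.2) has the following properties.*

*(a) If $\alpha_n\equiv0$, it converges weakly to a point of $\mathcal F$.*

*(b) If (1.1) holds, it converges strongly to $P_{\mathcal F}u$.*

If $A=0$, then $L$ is arbitrary, and (2.1) is the classical range $0<r<2\beta$.

*Proof.* We use Lemma 1.3 with $\nu=\sigma/100$ and $\varepsilon=\nu^2/5$. Its hypothesis follows from (2.1) with $c=(4\cdot10^5C_0)^{-1}$. For $p\in\mathcal F$, put $v=u-p$, so that $g_k=\alpha_k(v-y_k)$. Note that $\langle w_k,y_k\rangle\ge0$. There are five steps.

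*Step 1. The sequence is bounded in both cases.*

Choose $n_0$ such that $\alpha_k\le\sigma/8$ for $k\ge n_0$. If the sequence is unbounded, there is $n>n_0$ with
$$Y=\|y_n\|=\max_{k\le n}\|y_k\|>0,\qquad \|y_{n_0}\|\le\nu Y,\qquad \|v\|\le\varepsilon Y .$$
Let $l\ge n_0$ be the last index before $n$ with $\|y_l\|\le\nu Y$. For $l<k<n$, we have $\langle y_k,y_{k+1}\rangle\ge\nu^2Y^2-\frac12\|d_k\|^2$ and $\|(m\tilde y)_{k+1}-y_{k+1}\|\le2\varepsilon Y$. Hence
$$\langle v-y_k,(m\tilde y)_{k+1}\rangle\le5\varepsilon Y^2-\langle y_k,y_{k+1}\rangle\le\tfrac12\|d_k\|^2 .$$
The corresponding terms of (1.11) are absorbed by its left side, and the term $k=l$ is at most $4\nu Y^2$. We obtain $\sigma/8\le10\nu+2\varepsilon\le11\nu$, which is false.

*Step 2. If $d_{k_i}\to0$ along a subsequence, then all weak cluster points of $\{x_{k_i+1}\}$ lie in $\mathcal F$.*

By Step 1, $g_k\to0$. So (1.10) gives $w_{k_i+1}\to0$, and the closedness of the graph of $E+M$ applies.

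*Step 3. Assertion (a) holds.*

Take $l=0$ in (1.11). For every $p\in\mathcal F$, we get
$$\sum_k\|d_k\|^2<\infty,\qquad \sum_k\langle w_k,x_k-p\rangle<\infty .$$
Let $p,p'$ be weak cluster points. They lie in $\mathcal F$ by Step 2, so $\sum_k|\langle w_k,p-p'\rangle|<\infty$. By (1.10), the increments of $x_k-rEx_k$ are $-rw_{k+1}$. Hence $\langle x_k-rEx_k,p-p'\rangle$ converges.

Moreover,
$$0\le\langle Ex_k-Ep,x_k-p\rangle\le\langle w_k,x_k-p\rangle\to0,$$
and likewise for $p'$. Subtraction shows that $\langle Ex_k,p-p'\rangle+\langle x_k,Ep-Ep'\rangle$ converges. Therefore $\langle x_k,p-p'+r(Ep-Ep')\rangle$ converges. Comparing the two cluster points gives
$$\|p-p'\|^2+r\langle Ep-Ep',p-p'\rangle=0,$$
so $p=p'$.

*Step 4. Assume (1.1), and let $p=P_{\mathcal F}u$ and $\tau>0$. For all large $l$ and all $n>l$,*
$$\frac\sigma8\|y_n\|^2+\sum_{l\le k<n}\alpha_k(\|y_k\|^2-\tau)\le6\|y_l\|Y+2\varepsilon Y^2+\tau . \tag{2.2}$$

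Let $R$ bound $\|v\|$ and all $\|y_k\|$. By Step 2 and the characterization of the projection, there is $\delta>0$ such that $\langle v,y_{k+1}\rangle\le\tau/2$ for all large $k$ with $\|d_k\|\le\delta$.

Given an integer $N$, call $k\in[l,n)$ *regular* if $l+N<k<n-N$ and $\|d_j\|\le\delta$ whenever $|j-k|\le N$. For such $k$,
$$\|(m\tilde y)_{k+1}-y_{k+1}\|\le N\delta+2R\sum_{|j|>N}\mu_j,\qquad \|y_{k+1}-y_k\|\le\delta .$$
Choose $N$ large and then decrease $\delta$. For large $l$, every regular $k$ then satisfies
$$\langle v-y_k,(m\tilde y)_{k+1}\rangle\le\tau-\|y_k\|^2 .$$
The other indices satisfy this inequality with an additional $7R^2$ on the right. Their number is at most
$$(2N+1)\Big(1+\delta^{-2}\sum_{l<j<n}\|d_j\|^2\Big).$$
Since $\alpha_k\to0$, their additional contribution to (1.11) is at most $\tau+\frac\sigma8\sum_{l<j<n}\|d_j\|^2$ for large $l$. This proves (2.2).

*Step 5. Assertion (b) holds.*

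Let $n\to\infty$ in (2.2). Since $\sum\alpha_k=\infty$ and $\tau$ is arbitrary, $\liminf\|y_k\|=0$.

Suppose that $\rho=\limsup\|y_k\|>0$, and let $\tau<\rho^2$. Choose $n_i\to\infty$ with $\|y_{n_i}\|\to\rho$. Let $l_i$ be the last index before $n_i$ with $\|y_{l_i}\|^2\le\tau$. Then $l_i\to\infty$, and (2.2) gives in the limit
$$(\sigma/8-2\varepsilon)\rho^2\le6\sqrt\tau\,\rho+\tau .$$
This is impossible for small $\tau$. ∎

**Remark 2.2.** (i) The Dini condition does not imply inverse strong monotonicity. Let $f$ be strongly convex with Lipschitz gradient. Let $Q\ge0$ be bounded and self-adjoint, with positive eigenvalues accumulating at zero, and let $0<\gamma<\frac12$. Put
$$A(x,y)=(\nabla f(x)+Q^\gamma y,\ Qy-Q^\gamma x).$$
Since $\|Q^\gamma y\|\le\langle Qy,y\rangle^\gamma\|y\|^{1-2\gamma}$, normalized sections satisfy $|\operatorname{curl}v|=O((\operatorname{div}v)^{1/2+\gamma})$. Thus $L^{-1}A\in\mathcal A(\min\{1,t^{2\gamma}\})$ for large $L$. Increments $(0,y)$ along eigenvectors of $Q$ show that $A$ is not inverse strongly monotone.

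(ii) If $A\in\mathcal A(1)$ is linear, Parseval's identity gives $|\langle a,Zy\rangle|\le\langle a,y\rangle^{1/2}\|Dy\|$. Hence $\langle a,Uy\rangle\ge\frac12\langle a,y\rangle-\|Dy\|^2$. With $m=I$, this can replace (1.7) in the proof of Lemma 1.3. So for linear $A$, Theorem 2.1 holds for $\eta\equiv1$, with $\mathcal I(\eta)$ omitted from (2.1).

For nonlinear mappings the integral cannot be omitted.

**Theorem 2.3.** *Let $\eta$ be a gauge, and let $H$ be separable and infinite-dimensional. There is $A\in\mathcal A(\eta)$ with $A0=0$ and the following property. For every $r>0$, there is a sequence $\{x_n\}$ with $x_0\ne0$ and*
$$\|x_n\|\ge c(r)\exp\big(c_1r\,\mathcal I_n(\eta)\big)\|x_0\|,\qquad n\ge1, \tag{2.3}$$
*such that:*

*(a) it satisfies (1.2) with $E=A$, $\alpha_n\equiv0$, and a maximal monotone $M$ with $0\in M0$;*

*(b) if $\mathcal I(\eta)=\infty$, it also satisfies (1.2) with $E=A$, $u=0$, another such $M$, and decreasing weights obeying (1.1).*

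*Here $c_1>0$ is absolute, and $c(r)>0$ has an absolute positive lower bound for $r\le1$. If $\eta\equiv1$, then in (b) the sequence $n\alpha_n$ has a finite positive limit.*

*Proof.* Identify $H$ with the real space $L^2((0,\infty);\mathbb C\times\mathbb R)$. The orbit will be a bump that travels to infinity, slowing down and growing as it goes.

*Step 1. Construction of the mapping.*

On $\mathbb C\times\mathbb R$, put
$$g(z,t)=\max_{|w|\le1}\big(2\operatorname{Re}(\bar wz)-|w|^2t\big),\qquad G(z,t)=(z,-g(z,t)),\qquad T(z,t)=(iz,0).$$
Where $g$ is differentiable, its gradient is $(2w,-|w|^2)$ for a maximizer $w$. There the quadratic form of $G'$ at $(\dot z,\dot t)$ equals $|\dot z-w\dot t|^2$. Thus $G$ is monotone and $3$-Lipschitz. Also
$$G(z,t)=(z,-t)\qquad\text{if } t=|z|. \tag{2.4}$$

Let $c_0>0$ be a small absolute constant, fixed in Step 2. Define functions $K,Q$ on $[0,\infty)$ by
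$$K(0)=1,\qquad K'=-\frac2{c_0}Q,\qquad Q=\frac{K^2}{\eta(K^3)} .$$
Since $\eta$ is a gauge, $Q$ is a continuous increasing function of $K$, and $K^2\le Q\le K^{5/4}$. Hence $K$ is $C^1$, and both functions are positive and decrease to zero. Put
$$(A_0X)(y)=K(y)\,TX(y)+Q(y)\,G(X(y))+K(y)^3X(y).$$
This mapping is monotone and $5$-Lipschitz, and $A_00=0$. We claim that $A=2^{-8}A_0\in\mathcal A(\eta)$.

Fix $y$, let $\Lambda$ be a derivative of $KT+QG+K^3I$, and let $e_1,e_2\in\mathbb C\times\mathbb R$. Put
$$a=\langle\Lambda e_1,e_1\rangle+\langle\Lambda e_2,e_2\rangle,\quad b=\langle\Lambda e_1,e_2\rangle-\langle\Lambda e_2,e_1\rangle,\quad N=|e_1|^2+|e_2|^2 .$$
These numbers do not change when the pair $(e_1,e_2)$ is multiplied by a $2\times2$ rotation matrix. So we may assume that the last coordinate of $e_2$ is zero. Then
$$a\ge K^3|e_1|^2+Q|e_2|^2,\qquad |b|\le8K|e_1||e_2|=8\sqrt{\eta(K^3)Q}\,|e_1||e_2| .$$
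Young's inequality gives
$$|b|\le4\sqrt{\eta(\delta)/\delta}\,(\delta N+a)\qquad\text{for all }\delta>0. \tag{2.5}$$
For $\delta\ge K^3$ this uses $\eta(K^3)\le\eta(\delta)$, and for $\delta<K^3$ it uses $\eta(K^3)/K^3\le\eta(\delta)/\delta$.

Condition (2.5) is convex in $\Lambda$. By mollification, it therefore holds in the sense of distributions for every section of the pointwise mapping, with $a=\operatorname{div}v$ and $b=\operatorname{curl}v$. Integration in $y$ gives it for the sections of $A_0$, almost everywhere and simultaneously for all $\delta$.

For $N=1$, take $\delta=a$, or let $\delta\to0$ if $a=0$. We get $b^2\le64a\eta(a)$. Since $\eta(a)\le4\eta(2^{-8}a)$, the claim follows.

After rescaling $r$ and $M$, it is enough to prove the remaining assertions for $A_0$.

*Step 2. Choice of the bump.*

Fix a smooth $\varphi\ge0$ supported in $[0,1]$, symmetric and unimodal about $\frac12$, with $\int\varphi^2=1$. Its autocorrelation $\gamma(d)=\int\varphi(y)\varphi(y+d)\,dy$ is nonincreasing for $d\ge0$ and vanishes for $d\ge1$. Let $\iota=0$ in case (a) and $\iota=1$ in case (b). Put
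$$\Phi(y)=(\varphi(y)e^{iy},\varphi(y)),\qquad \Psi=-(1+\iota)\Phi+\tfrac12\Phi''-c_0^{-1}T\Phi' .$$
A subscript denotes translation: $\Phi_s=\Phi(\cdot-s)$.

Direct calculation gives $\langle-T\Phi',\Phi\rangle=1$ and, for $0\le d\le2$,
$$\langle-T(\Phi'_d-\Phi'),\Phi_d-\Phi\rangle=2\big(1-\gamma(d)\cos d-\gamma'(d)\sin d\big)\ge d^2/2 .$$
The other two terms of $\Psi$ contribute $O(1)$ and $O(d^2)$ to the respective pairings. We can therefore fix $c_0$ so that, for both values of $\iota$,
$$\langle\Psi,\Phi\rangle\ge1,\qquad \langle\Psi_d-\Psi,\Phi_d-\Phi\rangle\ge d^2\quad(0\le d\le2). \tag{2.6}$$

Given $r>0$, put
$$h(s)=c_0rK(s),\qquad \rho(s)=\exp\int_0^sh,\qquad X(s)=\rho(s)\Phi_s .$$
Note that $h'=-2rQ$. Choose $s_0$ with $K(s_0)=c_2\min\{r,1/r\}$, where $c_2$ is a small absolute constant. In particular, $s_0\ge1$ and $h(s_0)\le1$. For $s\ge s_0$, writing $h=h(s)$, define
$$P(s)=(1-\iota h^2)X(s-h)-rA_0X(s-h)-X(s). \tag{2.7}$$
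We shall show that the pairs $(X(s),P(s))$, together with $(0,0)$, form a monotone set.

Let $\mathcal L$ be the linear multiplication operator $(z,t)\mapsto((Q+iK)z,-Qt)$ on $H$. By (2.4), $A_0X(s)=(\mathcal L+K^3)X(s)$. Split $P=P_1+P_2$, where
$$P_1(s)=\rho(s)\big(h(s)\Phi'_s-r\mathcal L\Phi_s\big).$$

*Step 3. Monotonicity of the first part.*

We have $\langle P_1(s),X(s)\rangle=0$. Let $s=t+d$, where $t\ge s_0$ and $d\ge0$. Put $\Gamma(d)=\langle\Phi_s,\Phi_t\rangle=(1+\cos d)\gamma(d)$. The skew part of $\mathcal L$ cancels, so
$$\frac{\langle P_1(s)-P_1(t),X(s)-X(t)\rangle}{\rho(s)\rho(t)}=-(h(t)-h(s))\Gamma'(d)-2r(1-\cos d)\int Q\varphi_s\varphi_t .$$
This vanishes for $d\ge1$. For $d<1$, we have
$$h(t)-h(s)\ge2rQ(s)d,\qquad -\Gamma'(d)\ge\gamma(d)\sin d,\qquad \int Q\varphi_s\varphi_t\le Q(s)\gamma(d).$$
The expression is therefore at least $rQ(s)\gamma(d)(2d\sin d-d^2)\ge0$.

*Step 4. Monotonicity of the second part.*

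Write $s_\vartheta=s-\vartheta h(s)$. Taylor's formula gives
$$\begin{aligned}
P_2(s)={}&-h(s)\Big(\int_0^1(h\rho)(s_\vartheta)\,d\vartheta\Big)\Phi_{s-h(s)}+\rho(s)h(s)^2\int_0^1(1-\vartheta)\Phi''_{s_\vartheta}\,d\vartheta\\
&+rh(s)\,\mathcal L\int_0^1\rho(s_\vartheta)\big(h(s_\vartheta)\Phi_{s_\vartheta}-\Phi'_{s_\vartheta}\big)\,d\vartheta-\big(\iota h(s)^2+rK^3\big)X(s-h(s)).
\end{aligned}$$
Here $\mathcal L$ and $K^3$ are multiplication operators that do not depend on $s$.

Fix $t\ge s_0$ and put $\chi=K(t)^{1/4}+rK(t)+K(t)/r$. Then $\chi\le c_2^{1/4}+2c_2$. Since $|K'/K|\lesssim K^{1/4}\le1$, the following estimates hold on $[t-1,t+3]$ with absolute constants:
$$\frac{\rho'}\rho=h=O(\chi),\qquad \frac{h'}h=O(\chi),\qquad \frac{r\mathcal L}{h(t)}=c_0^{-1}T+O(\chi),\qquad \frac{rK^3}{h(t)^2}=O(\chi).$$
Insert them in the formula for $P_2$ and in its derivative. For $s\in[t,t+2]$, we find that
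$$\frac{P_2(s)}{\rho(t)h(t)^2}-\Psi_s\qquad\text{and}\qquad\frac{X(s)}{\rho(t)}-\Phi_s$$
are $O(\chi)$ in $H$, together with their first derivatives in $s$. By (2.6), for $0\le d=s-t\le2$,
$$\begin{aligned}
\langle P_2(t),X(t)\rangle&\ge\rho(t)^2h(t)^2(1-O(\chi)),\\
\langle P_2(s)-P_2(t),X(s)-X(t)\rangle&\ge\rho(t)^2h(t)^2(1-O(\chi))\,d^2 .
\end{aligned}$$
Both are nonnegative if $c_2$ is small enough.

The function $P_2(s)$ is supported in $[s-1,s+1]$, and $X(s)$ in $[s,s+1]$. So for $d>2$ the cross terms vanish, and the second pairing equals $\langle P_2(s),X(s)\rangle+\langle P_2(t),X(t)\rangle\ge0$.

*Step 5. The orbit.*

By Steps 3 and 4, some maximal monotone $M$ satisfies $0\in M0$ and $r^{-1}P(s)\in MX(s)$ for all $s\ge s_0$. Define an increasing sequence by $s_{n+1}-h(s_{n+1})=s_n$, and put
$$x_n=X(s_n),\qquad \alpha_n=\iota h(s_{n+1})^2,\qquad K_n=K(s_n).$$
Then (2.7) gives (1.2) with $E=A_0$ and $u=0$.

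Since $(1/K)'\ge2/c_0$, we have $K_{n+1}^{-1}-K_n^{-1}\ge2rK_{n+1}$. Hence $K_n^{-2}\ge2rn$, and so $K_n^3\le K_0/(2rn)\le1/n$. A change of variables now gives
$$\log\frac{\|x_n\|}{\|x_0\|}=\int_{s_0}^{s_n}h=\frac{c_0^2r}6\int_{K_n^3}^{K_0^3}\eta(t)\frac{dt}t\ge\frac{c_0^2r}6\Big(\mathcal I_n(\eta)-3\log\frac1{K_0}\Big).$$
This proves (2.3), because $r\log(1/K_0)$ is bounded for $r\le1$.

In case (b), the weights decrease to zero and satisfy
$$\alpha_n=h(s_{n+1})(s_{n+1}-s_n)\gtrsim\int_{s_n}^{s_{n+1}}h .$$
Thus $\sum\alpha_n=\infty$ when $\mathcal I(\eta)=\infty$. If $\eta\equiv1$, then $(1/K)'=2/c_0$, so $K_n^{-2}\sim4rn$ and $n\alpha_n\to c_0^2r/4$. ∎

Theorems 2.1 and 2.3 together give the criterion.

**Corollary 2.4.** *Let $\eta$ be a gauge, and let $H$ be separable and infinite-dimensional. Consider (1.2) for all $E\in\mathcal A(\eta)$, all maximal monotone $M$ with $\mathcal F=(E+M)^{-1}(0)\ne\emptyset$, and all $u,x_0\in H$. The following are equivalent.*

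*(a) $\int_0^1\eta(t)\,dt/t<\infty$.*

*(b) For some $r>0$, all sequences with weights satisfying (1.1) converge strongly to $P_{\mathcal F}u$.*

*(c) For some $r>0$, all sequences with $\alpha_n\equiv0$ converge weakly.*

*(d) For some $r>0$, all sequences with $\alpha_n\equiv0$ are bounded.*

The truncated integral plays the same role over finitely many iterations.

**Corollary 2.5.** *In the setting of Corollary 2.4, let $\alpha_k\equiv0$. Let $\mathcal G_n(r)$ be the supremum of $\max_{k\le n}\|x_k-p\|/\|x_0-p\|$ over all $E$, $M$, $p\in\mathcal F$ and $x_0\ne p$. There is an absolute $c'>0$ such that, for $n\ge1$ and $0<r\le1$,*
$$\mathcal G_n(r)\ge c'\exp\big(c'r\,\mathcal I_n(\eta)\big),\qquad\text{and}\qquad \mathcal G_n(r)\le80\quad\text{if }\ r(1+\mathcal I_n(\eta))\le c' .$$

*Proof.* The lower bound is (2.3). For the upper bound, put $\delta=1/n$ and $\eta_\delta=\eta\,\mathbf 1_{[\delta/2,\infty)}$. Since $\eta(2t)\le2\eta(t)$, we have $\frac12(E+\delta I)\in\mathcal A(\eta_\delta)$. Also $\mathcal I(\eta_\delta)\le\mathcal I_n(\eta)+1$.

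The sequence satisfies the recursion of Lemma 1.3 for $E+\delta I$ and $M-\delta p$, with $g_k=r\delta y_k$. If $c'\le1/100$ is small enough, the lemma applies with $L=2$, $\sigma=1$ and $\varepsilon=1/100$. We may assume that $Y=\max_{k\le n}\|y_k\|$ is attained at a positive index. Applying (1.11) between $0$ and that index gives
$$Y^2/8\le6\|y_0\|Y+Y^2/50+3rY^2 .$$
Hence $Y\le80\|y_0\|$. ∎

For $\eta\equiv1$, the critical step for $n$ iterations is therefore of order $1/\log n$.

Finally, we return to the common-solution problem of Theorem S, with the two inclusions treated in parallel.

**Theorem 2.6.** *Let $C\subset H$ be closed and convex, and let $S:C\to C$ be a $\kappa$-strict pseudocontraction. For $j=1,2$, let $M_j$ be maximal monotone with domain in $C$, and let $E_j=A_j+B_j$ be as in Theorem 2.1, with common $\eta,L,\beta$ and $\mathcal I(\eta)<\infty$. Suppose that*
$$\mathcal F=F(S)\cap(E_1+M_1)^{-1}(0)\cap(E_2+M_2)^{-1}(0)\ne\emptyset .$$
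*Assume (1.1), and assume (2.1) with $(\beta^{-1}+4)^{-1}$ in place of $\beta$. For $u\in H$ and $x_0,y_0\in C$, put*
$$\begin{aligned}
x_{n+1}&=J_r^{M_1}\big(\alpha_nu+(1-\alpha_n)x_n-r[E_1x_n+x_n-y_n+(1-\kappa)(x_n-Sx_n)]\big),\\
y_{n+1}&=J_r^{M_2}\big(\alpha_nu+(1-\alpha_n)y_n-r[E_2y_n+y_n-x_n]\big).
\end{aligned}$$
*Then both sequences converge strongly to $P_{\mathcal F}u$.*

*Proof.* The mapping $\kappa I+(1-\kappa)S$ is nonexpansive [3]. Hence so is $N=(\kappa I+(1-\kappa)S)P_C$, and $F(N)=F(S)$. On $H\times H$, put $\mathbf A=A_1\oplus A_2$, $\mathbf M=M_1\times M_2$ and
$$\mathbf B(x,y)=(B_1x,B_2y)+(x-y,y-x)+(x-Nx,0).$$
The three summands are inverse strongly monotone with constants $\beta,\frac12,\frac12$. So $\mathbf B$ is $(\beta^{-1}+4)^{-1}$-inverse strongly monotone.

Each section of $L^{-1}\mathbf A$ is a sum of sections of $L^{-1}A_1$ and $L^{-1}A_2$, and thus satisfies (1.4). The algorithm is (1.2) for $\mathbf A+\mathbf B$ and $\mathbf M$, with anchor $(u,u)$. By the proof of Theorem 2.1, it converges strongly to the zero of $\mathbf A+\mathbf B+\mathbf M$ nearest to $(u,u)$.

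It remains to identify the zeros. If $(x,y)$ is one, there are $w_1\in(E_1+M_1)x$ and $w_2\in(E_2+M_2)y$ with
$$w_1+x-y+x-Nx=0,\qquad w_2+y-x=0 .$$
For $p\in\mathcal F$, it follows that
$$\langle w_1,x-p\rangle+\langle w_2,y-p\rangle+\|x-y\|^2+\langle x-Nx,x-p\rangle=0 .$$
All four terms are nonnegative, and the last is at least $\frac12\|x-Nx\|^2$. Hence $x=y=Nx$ and $w_1=w_2=0$. Conversely, every $(p,p)$ with $p\in\mathcal F$ is a zero. The nearest zero is therefore $(P_{\mathcal F}u,P_{\mathcal F}u)$. ∎
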